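# Large Systems of Monotone Inclusions Admit an Optimal Acceleration That One Demigeneralized Mapping Can Destroy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jude, Ugwunnadi, Ali and Aphane proposed an accelerated Tseng method for common solutions of a pseudomonotone variational inequality, finitely many inclusions, and fixed point problems for Bregman demigeneralized mappings. We determine how far any randomized method can be accelerated when the inclusions are monotone and their number $m$ is large. The single-valued operators are normalized and Lipschitz, a common solution lies in the unit ball, and only operator queries are counted. In every infinite-dimensional space admitted by those authors, and for $m\ge\varepsilon^{-8}$, solving the variational inequality and every inclusion to accuracy $\varepsilon$ takes $\Theta(m\varepsilon^{-2/3})$ queries. Adding one demigeneralized mapping raises the cost to $\Theta(m\varepsilon^{-2})$, even if its own evaluations are not counted. For inverse strongly monotone operators on an infinite-dimensional Hilbert space, we find the exact best error attainable with probability tending to one as $m\to\infty$. With a budget strictly between $n$ and $n+1$ queries per operator, this error is asymptotic to $n^{-3/2}/\sqrt2$.

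**2020 Mathematics Subject Classifications:** 47H05, 47H09, 47J25, 90C60

**Key Words and Phrases:** Common solution, Tseng's method, shrinking projection, Bregman demigeneralized mapping, oracle lower bound.

## 1. Introduction

Let $E$ be a real reflexive Banach space, let $C\subset E$ be closed and convex, and let $F:E\to E^*$. Write $VI(C,F)$ for the set of $x\in C$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in C$. Given operators $B_i:E\to E^*$ and maximal monotone operators $G_i$, consider the problem

$$\text{find}\quad x\in VI(C,F)\cap\bigcap_{i=1}^m(B_i+G_i)^{-1}0. \tag{1}$$

Tseng [1] introduced a forward-backward-forward method for one inclusion. For one Lipschitz monotone equation in Hilbert space, the cost of reaching residual $\varepsilon$ is of order $1/\varepsilon$, up to logarithms [2]. Optimal bounds have also been studied for the average of $m$ operators [3]. A small average, however, does not make the individual residuals small.

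Orouji et al. [4] treated a finite family of inclusions together with fixed point constraints by the shrinking projection method of [5]. Recently, Jude, Ugwunnadi, Ali and Aphane [6] removed the shrinking sets and added inertia and a pseudomonotone variational inequality. Their fixed point constraints are given by Bregman demigeneralized mappings. Every iteration of their algorithm evaluates the whole family, and no convergence rate is given.

The closest quantitative results concern the maximum of $m$ convex Lipschitz functions on a Euclidean ball. Carmon, Jambulapati, Jin and Sidford [7] proved the lower bound $\Omega(m\varepsilon^{-2/3})$ for minimizing it, and matched this term up to logarithms. Asi et al. [8] improved the total to $\widetilde O(m\varepsilon^{-2/3}+\varepsilon^{-2})$. These algorithms use function values, which problem (1) does not provide. This leaves three questions.

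(i) How many evaluations per operator does (1) require when $m$ is large?

(ii) Can the best error be determined exactly?

(iii) Do the two nonmonotone ingredients of [6], the pseudomonotone operator and the demigeneralized mappings, change the answer?

We work with monotone $B_i$ and the normalizations (H2)–(H4) below. In the infinite-dimensional spaces of [6], and for $m\ge\varepsilon^{-8}$, the answer to (i) is $\Theta(\varepsilon^{-2/3})$, with no logarithm (Theorems 1 and 2). Theorem 3 answers (ii) for inverse strongly monotone operators in Hilbert space, in the limit $m\to\infty$. For (iii), the pseudomonotone operator does not change the order, whereas one demigeneralized mapping with a Lipschitz residual raises it to $\Theta(\varepsilon^{-2})$ (Theorem 4).

Our algorithm combines shrinking projections with Clarkson's device of sampling constraints and keeping a list of violators [9]. It produces points such that each operator rejects at most one of them, and a weighted average then replaces Clarkson's dimension argument. The lower bounds adapt the randomly placed chain of [7]. Unequal links give the exact constant. In Theorem 4, the demigeneralized mapping prevents the error from being spread along the chain.

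The operators $B_i$ in [6] are *Bregman* inverse strongly monotone. For $f=\frac12\|\cdot\|^2$ on a Hilbert space, that class is contained in ours, and our hard instances belong to it. For other $f$, our results concern ordinary monotonicity. We do not use the convergence theorem of [6].

## 2. Preliminaries

Throughout, $E$ is reflexive, smooth and strictly convex. Its closed unit ball is $U$, and $J:E\to E^*$ is the normalized duality mapping, which is a bijection. The normal cone of $C$ is $N_C$. For a convex Gâteaux differentiable $f$, put
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

**Definition 1.** The pair $(E,f)$ is *admissible* if $f:E\to\mathbb R$ satisfies assumption (A5) of [6]. In particular, $f$ is a strongly coercive Legendre function, is bounded and uniformly Fréchet differentiable on bounded sets, and satisfies $D_f(x,y)\ge\frac\beta2\|x-y\|^2$ for some $\beta>0$.

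For such a pair, $\nabla f$ is a bijection onto $E^*$ and is uniformly continuous on bounded sets; see [6, Section 2].

**Definition 2.** An operator $F:E\to E^*$ is *pseudomonotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$. An operator $B$ is *$c$-inverse strongly monotone* if $\langle Bx-By,x-y\rangle\ge c\|Bx-By\|^2$. For $\nu<1$, a mapping $T:E\to E$ with a fixed point is *$(\nu,0)$-Bregman demigeneralized* if
$$\langle\nabla f(x)-\nabla f(Tx),x-z\rangle\ge(1-\nu)D_f(x,Tx)\qquad(x\in E,\ Tz=z). \tag{2}$$

**Definition 3.** The *residual* of $A:E\to2^{E^*}$ is
$$\operatorname{res}_A(x)=\inf\{\max(\|x-y\|,\|v\|):y\in E,\ v\in Ay\}.$$

This function is 1-Lipschitz. If $B$ is single-valued and 1-Lipschitz, then
$$\tfrac12\|Bx\|\le\operatorname{res}_B(x)\le\|Bx\|. \tag{3}$$

**Lemma 1** ([10]). *Let $G$ be maximal monotone, $x\in E$, $\xi\in E^*$ and $\lambda>0$. Exactly one $y$ satisfies $\xi\in Gy+\lambda J(y-x)$. If $B:E\to E^*$ is continuous and monotone, then $B+G$ is maximal monotone.*

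**Definition 4.** A *query* returns the value of one of $F,B_i,T$ at a chosen point, or the point $y$ of Lemma 1 for one $G_i$ and chosen $x,\xi,\lambda$. A *method* knows $E,f,C,m$ and the required accuracy. It chooses its queries and output as arbitrary functions of the earlier answers and of a random seed. Other computations, including projections onto known convex sets, are not counted.

Our hard instances have $G_i=0$, so the lower bounds also hold when Bregman resolvents are allowed.

For a nonempty closed convex set $S$, let $\operatorname{Proj}^f_Sx$ minimize $D_f(\cdot,x)$ over $S$. It exists and is unique under (H1) below. Its optimality condition gives
$$D_f(z,\operatorname{Proj}^f_Sx)+D_f(\operatorname{Proj}^f_Sx,x)\le D_f(z,x)\qquad(z\in S). \tag{4}$$

The next lemma is a form of the transportation argument for enlargements of monotone operators [11].

**Lemma 2.** *Let $A$ be maximal monotone and $0<\tau<1$. If $x$ is a convex combination of points $x_k\in U$ with $\operatorname{res}_A(x_k)\le\tau$, then $\operatorname{res}_A(x)\le4\sqrt\tau$.*

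*Proof.* By increasing $\tau$ slightly and passing to the limit, we may choose $v_k\in Ay_k$ with $\|v_k\|,\|x_k-y_k\|\le\tau$. Let $\bar y$ be the corresponding combination of the $y_k$. Then $\|x-\bar y\|\le\tau$ and $\|y_k-\bar y\|\le4$.

Lemma 1 gives $y$ with $v=J(\bar y-y)\in Ay$. Put $\rho=\|v\|=\|\bar y-y\|$. Monotonicity gives
$$\langle v,y_k-y\rangle\le\langle v_k,y_k-y\rangle\le\tau(4+\rho).$$
Averaging yields $\rho^2\le\tau(4+\rho)$, so $\rho\le\tau+2\sqrt\tau$. Hence $\operatorname{res}_A(x)\le\tau+\rho\le4\sqrt\tau$. ∎

**Definition 5.** For $2\le q<\infty$, the space $E$ has *property $(Q_q)$* if, for every $d$, there is a bounded linear $Q:E\to\ell_q^d$ with $\frac12\|g\|\le\|Q^*g\|\le\|g\|$ for all $g$.

By the Hahn–Banach theorem and reflexivity, each $p\in\ell_q^d$ then has a preimage of norm at most $2\|p\|$. Dvoretzky's theorem [12] states that every infinite-dimensional Banach space contains almost isometric copies of all $\ell_2^d$. Applied to $E^*$, it shows that every infinite-dimensional $E$ has $(Q_2)$. An infinite-dimensional $L_q$ has $(Q_q)$.

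**Lemma 3.** *Let $q\ge2$, and let $Z\subset\ell_q^d$ be nonempty, closed and convex, with metric projection $P_Z$. Then $\Phi_Z(p)=J(p-P_Zp)$ is $(q-1)^{-1}$-inverse strongly monotone, and $\|\Phi_Z(p)\|=\operatorname{dist}(p,Z)$.*

*Proof.* The norm satisfies $\|p+h\|^2\le\|p\|^2+2\langle Jp,h\rangle+(q-1)\|h\|^2$; see [13]. Thus the convex function $\phi=\frac12\operatorname{dist}(\cdot,Z)^2$ satisfies
$$\phi(p+h)\le\phi(p)+\langle\Phi_Z(p),h\rangle+\tfrac{q-1}2\|h\|^2 .$$
Hence $\nabla\phi=\Phi_Z$. For a convex function, this quadratic upper bound is equivalent to the asserted property of its gradient [14, Theorem 2.1.5]. ∎

## 3. Main Results

We use the following assumptions.

**(H1)** The function $f:E\to\mathbb R$ is convex, Gâteaux differentiable and bounded on bounded sets. For some $q\ge2$ and $\beta>0$, it satisfies $D_f(x,y)\ge\frac\beta q\|x-y\|^q$. Put $K=\frac q\beta\sup_{z\in U}D_f(z,0)$.

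**(H2)** The operator $F$ is pseudomonotone and 1-Lipschitz on $E$, and $\|F(0)\|\le1$.

**(H3)** Each $B_i:E\to E^*$ is monotone and 1-Lipschitz, and each $G_i$ is maximal monotone.

**(H4)** The set $\Gamma$ of solutions of (1) in $U$ is nonempty.

Admissible pairs satisfy (H1) with $q=2$. In $L_p$, $1<p<\infty$, one can take $q=\max(p,2)$ and $f=\|\cdot\|^q/q$; see [13]. We call $x$ an *$\varepsilon$-solution* if
$$\operatorname{res}_{F+N_C}(x)\le\varepsilon\quad\text{and}\quad\operatorname{res}_{B_i+G_i}(x)\le\varepsilon\ \text{ for every }i.$$

A *test of depth $r>0$* for a set $\Gamma\subset U$ is a deterministic procedure that accepts or rejects a point $x\in U$. On rejection it returns $v\in E^*$ such that $\|v\|\le1$ and $\langle v,x-z\rangle\ge r$ for all $z\in\Gamma$.

**Algorithm 1.**

*Initialization:* Take tests $0,1,\dots,m$ of depth $r$ and integers $n,s\ge1$. Set $S=U$, $W=\{0\}$, $x_0=0$ and $k=1$.

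*Step 1:* If $S=\emptyset$, stop. Otherwise compute $x=\operatorname{Proj}^f_Sx_{k-1}$.

*Step 2:* Apply to $x$ all tests in $W$, and $s$ tests drawn independently and uniformly from $\{1,\dots,m\}$. If any rejects, take one returned functional $v$, make the *cut*
$$S:=\{z\in S:\langle v,x-z\rangle\ge r\},$$
and go to Step 1.

*Step 3:* Set $x_k=x$. If $k=n+1$, stop. Otherwise apply tests $1,\dots,m$ to $x_k$ and add those that reject to $W$. Set $k:=k+1$ and go to Step 1.

**Lemma 4.** *Assume (H1), and put $R=\lfloor Kr^{-q}\rfloor+n+2$.*

(a) *The inclusion $\Gamma\subset S$ always holds. At most $Kr^{-q}$ cuts leave $S$ nonempty, and Step 2 is executed at most $R$ times.*

(b) *For $0<\eta\le1$, with probability at least $1-Re^{-\eta s}$, tests $1,\dots,m$ are called at most $nm+R(n\eta m+s)$ times in total. If $s=\lceil2R\ln R\rceil$, the expected total is at most $3nm+Rs$.*

(c) *If $x_{n+1}$ is reached, each test rejects at most one of the terms $x_1,\dots,x_{n+1}$. Every $z$ in the final set $S$ satisfies*
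$$D_f(z,x_{n+1})+\sum_{k=1}^nD_f(x_{k+1},x_k)\le D_f(z,0). \tag{5}$$

(d) *In that case one can compute $\bar x\in U$ such that, for every test, $\bar x$ lies within $K^{1/q}n^{-1-1/q}$ of a convex combination of points accepted by that test.*

*Proof.* (a) Cuts preserve $\Gamma$. The current point $x$ belongs to every earlier set $S$, so repeated use of (4) gives
$$\sum_{j=1}^{k-1}D_f(x_j,x_{j-1})+D_f(x,x_{k-1})\le D_f(x,0)\le\beta K/q .$$
Passing through Step 3 leaves the left side unchanged. After a cut that leaves $S$ nonempty, the next point is at distance at least $r$ from $x$. By (4), the left side then increases by at least $\beta r^q/q$. This proves (a).

(b) Call an execution of Step 2 *bad* if more than $\eta m$ of the tests $1,\dots,m$ would reject $x$ but no sampled test does. Given the past, this has probability at most $e^{-\eta s}$. If no execution is bad, then $|W\setminus\{0\}|\le n\eta m$ throughout. This gives the first claim.

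For the second, take $\eta=1/R$. A bad execution occurs with probability at most $1/R$, and the total never exceeds $nm+R(m+s)$. The expectation is therefore at most $2nm+Rs+m$.

(c) A test that rejects $x_k$, $k\le n$, enters $W$ and so accepts all later terms. Summing (4) gives (5).

(d) Put $d_k=\|x_{k+1}-x_k\|$. By (5), $\sum_{k=1}^nd_k^q\le K$. If some $d_k=0$, then all tests accept $x_k$ by (c), and we take $\bar x=x_k$. Otherwise put
$$\Lambda=\Big(\sum_{k=1}^nd_k^{-1}\Big)^{-1},\qquad\bar x=\Lambda\sum_{k=1}^nd_k^{-1}x_k .$$
If a test rejects $x_k$, replace $x_k$ by $x_{k+1}$ in this sum. The result is a convex combination of accepted points at distance $\Lambda$ from $\bar x$. The harmonic mean is at most the $q$-th power mean, so $n\Lambda\le(K/n)^{1/q}$. ∎

We now construct the tests. The first uses Tseng's step [1] to produce a separating half-space.

**Lemma 5.** *Let $B$ be 1-Lipschitz and $G$ maximal monotone. Suppose that $\langle v,y-z\rangle\ge0$ whenever $v\in(B+G)y$ and $z\in\Gamma$. For $\tau>0$, there is a test of depth $\tau/9$ using three queries whose accepted points satisfy $\operatorname{res}_{B+G}(x)\le\tau$. If $G=0$, they also satisfy $\|Bx\|\le\tau$.*

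*Proof.* Solve $-Bx\in Gy+2J(y-x)$, and put $v=2J(x-y)+By-Bx$. Then
$$v\in(B+G)y,\qquad\|v\|\le3\|x-y\|,\qquad\langle v,x-y\rangle\ge\|x-y\|^2. \tag{6}$$
Accept if $\|x-y\|\le\tau/3$. When $G=0$, we have $\|Bx\|=2\|x-y\|$. On rejection return $v/\|v\|$; for $z\in\Gamma$, (6) gives $\langle v/\|v\|,x-z\rangle\ge\|x-y\|/3>\tau/9$. ∎

Lemma 2 is not available for $F+N_C$, so the variational inequality needs a stronger test. It uses normalized values of $F$, as in the localization argument for subgradient methods [14, Section 3.2].

**Lemma 6.** *Assume (H1), (H2) and (H4), and let $0<\tau\le1$. There is a test of depth $\tau$ using at most $1+K(16/\tau)^q$ queries such that every convex combination $\bar x$ of accepted points satisfies $\operatorname{res}_{F+N_C}(\bar x)\le17\sqrt\tau$.*

*Proof.* Given $x\in U$, put $V_0=\{w\in C:\|w-x\|\le2\tau\}$. While $V_{j-1}\neq\emptyset$, let $w_j$ minimize $D_f((w-x)/(2\tau),0)$ over $V_{j-1}$. Put $g_j=Fw_j/\|Fw_j\|$, with $g_j=0$ if $Fw_j=0$, and set
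$$V_j=\{w\in V_{j-1}:\langle g_j,w-w_j\rangle\le-\tau^2/8\}.$$
The points $(w_j-x)/(2\tau)$ are Bregman projections of $0$ onto nested subsets of $U$. Consecutive ones are at least $\tau/16$ apart. By (4), an empty set is reached within the stated number of queries.

By pseudomonotonicity, the closed convex set
$$P=\{z\in C\cap4U:\langle g_j,z-w_j\rangle\le0\text{ for all }j\}$$
contains $\Gamma$. If $\operatorname{dist}(x,P)>\tau$, reject, and obtain the required functional by separation. Otherwise accept.

Suppose that $x$ is accepted. Choose $z\in P$ with $\|z-x\|\le\tau$, and let $y\in C\cap4U$. Some $j$ satisfies $\langle g_j,y-w_j\rangle>-\tau$, since otherwise $z+\frac\tau8(y-z)$ would belong to the last, empty, set $V_j$.

For $y'=y+\tau J^{-1}g_j$ we then have $\langle Fw_j,y'-w_j\rangle\ge0$, and hence $\langle Fy',y'-w_j\rangle\ge0$. Since $\|Fy'\|\le6$,
$$\langle Fy,x-y\rangle\le\langle Fy-Fy',x-y\rangle+\langle Fy',x-w_j+y'-y\rangle\le23\tau .$$
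This inequality and the bound $\operatorname{dist}(x,C)\le\tau$ both pass to convex combinations.

Choose $x'\in C$ with $\|x'-\bar x\|\le\tau$. Form $y,v$ as in (6) at the point $x'$, with $B=F$ and $G=N_C$, and put $\rho=\|x'-y\|$. Since $2J(x'-y)-Fx'\in N_Cy$, we have $2\rho\le\|Fx'\|\le3$. Thus $y\in C\cap4U$, and
$$\rho^2\le\langle v,x'-y\rangle\le\langle Fy,x'-y\rangle\le23\tau+5\tau .$$
Consequently $\operatorname{res}_{F+N_C}(\bar x)\le\tau+3\rho\le17\sqrt\tau$. ∎

**Theorem 1.** *Assume (H1)–(H4), and let $0<\varepsilon\le1$. There is a randomized method that always returns an $\varepsilon$-solution and uses*
$$O\big(m\varepsilon^{-q/(q+1)}+\varepsilon^{-4q}\log(2/\varepsilon)\big)$$
*queries in expectation. The implied constant depends only on $q$ and $K$.*

*Proof.* Take
$$\tau=(\varepsilon/34)^2,\quad r=\tau/9,\quad n=\big\lceil(2K^{1/q}/\varepsilon)^{q/(q+1)}\big\rceil,\quad s=\lceil2R\ln R\rceil .$$
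Run Algorithm 1 with test $0$ from Lemma 6 and the other tests from Lemma 5. It reaches $x_{n+1}$ because $\Gamma\ne\emptyset$. By Lemmas 2, 4(d) and 6, every residual at $\bar x$ is at most $K^{1/q}n^{-1-1/q}+17\sqrt\tau\le\varepsilon$.

Here $R=O(\varepsilon^{-2q})$. Test $0$ uses $O(R\tau^{-q})=O(\varepsilon^{-4q})$ queries in total, and Lemma 4(b) bounds the rest. ∎

**Remark 1.** For an admissible pair, the Bregman resolvents of [6] can replace those of Lemma 1. Only the term independent of $m$ changes. To see this, take $\lambda=\beta/2$ and put
$$y=(\nabla f+\lambda G)^{-1}(\nabla f(x)-\lambda Bx),\quad g=\nabla f(x)-\nabla f(y),\quad v=g/\lambda+By-Bx .$$
Then $v\in(B+G)y$, $\|x-y\|\le\|g\|/\beta$, $\|v\|\le3\|g\|/\beta$ and $\langle v,x-y\rangle\ge D_f(x,y)/\beta$. Accept if $\|g\|\le\beta\tau/3$.

Choose $\delta>0$ with $D_f(x-h,x)\le\delta\beta\tau/6$ for all $x\in U$ and $\|h\|\le\delta$. The identity
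$$0\le D_f(x-h,y)=D_f(x-h,x)+D_f(x,y)-\langle g,h\rangle$$
gives $D_f(x,y)\ge\delta\|g\|/2$ at every rejected point. So this test has depth $\delta/6$.

The next lemma underlies all the lower bounds. Let $\omega_1,\dots,\omega_L$ be independent random variables with finite ranges. Suppose that a relation "$p$ *sees* $\omega_k$" is given, depending only on $p$, $k$ and $\omega_k$, which has probability at most $\delta$ for each fixed point $p$. For $0\le k\le L$, let $\Phi_k$ and $\Psi_k$ be maps determined by $\omega_1,\dots,\omega_k$ such that:

- for $k\ge2$, $\Phi_k(p)=\Phi_0(p)$ if $p$ sees neither $\omega_{k-1}$ nor $\omega_k$;
- for $k\ge1$, $\Psi_k(p)=\Psi_{k-1}(p)$ if $p$ does not see $\omega_k$.

Independently, choose distinct indices $\pi_1,\dots,\pi_L$ uniformly from $\{1,\dots,m\}$. Form a family of $m$ maps by placing $\Phi_k$ at index $\pi_k$ and $\Phi_0$ at every other index.

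**Lemma 7.** *Suppose that a deterministic method makes at most $N$ queries to this family and at most $N'$ queries to $\Psi_L$. With probability at least $P_0-(N+N'+1)L\delta$, its output does not see $\omega_L$. Here one may take*

(a) *$P_0=2/3$, if $m\ge2L$ and $N\le mL/32$;*

(b) *$P_0=\big(1-\frac N{L(m-L)}\big)^L$, if $N<L(m-L)$.*

*Proof.* Consider a simulated run that starts in stage $1$. In stage $k$, queries to an index $\pi_j$ with $j\le k$ are answered by $\Phi_j$, and queries to other indices by $\Phi_0$. Queries to $\Psi_L$ are answered by $\Psi_{k-1}$. For $k\le L$, stage $k$ ends when the index $\pi_k$ is queried.

All points chosen in stages $1,\dots,j$ are determined by $\pi$ and $\omega_1,\dots,\omega_{j-1}$. Hence, outside an event of probability $(N+N'+1)L\delta$, no point chosen in a stage $k$ sees any $\omega_j$ with $j\ge k$. In that case every simulated answer is correct, so the simulated run is the true run. It remains to show that the output is chosen before stage $L$ ends with probability at least $P_0$.

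After the output, continue the simulation by cycling through the indices. Let $N_k$ be the number of queries to the family in stage $k$. Condition on all the $\omega_j$ and on $\pi_1,\dots,\pi_{k-1}$. This fixes $N_1,\dots,N_{k-1}$, and it fixes the sequence of indices tried in stage $k$ until $\pi_k$ is hit. Since $\pi_k$ is uniform on more than $m-L$ indices, the conditional probability of $N_k\le u$ is at most $u/(m-L)$.

With $u=N/L$, this gives $\sum N_k>N$ with the probability in (b). For (a), take $u=m/8$. The expected number of stages with $N_k\le m/8$ is at most $L/4$. By Markov's inequality, with probability at least $2/3$ there are fewer than $3L/4$ of them, and then $\sum N_k>mL/32$. ∎

There are only finitely many instances. Averaging over the seed therefore shows that any randomized method obeys the same probability bound on at least one fixed instance.

**The chain.** Let $X=\ell_q^{LM}$, divided into $L$ blocks of size $M$, and let $q'=q/(q-1)$. Write $\bar p=p/\max(1,\|p\|)$ for the nearest point to $p$ in the unit ball $Z_0$ of $X$.

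Let $\omega_k$ be a uniformly random sign vector in block $k$, and put $e_k=M^{-1/q}\omega_k$ and $e_k^*=M^{-1/q'}\omega_k$. These are unit vectors of $X$ and $X^*$ with $\langle e_k^*,e_k\rangle=1$. For fixed $p$, Hölder's inequality gives
$$\mathbb E\langle e_k^*,\bar p\rangle^2\le M^{-2/q'}M^{1-2/q}=1/M. \tag{7}$$

Take $\theta>0$ and positive $d_1,\dots,d_L$ with $\sum d_k^q=1$. Put $t_0\equiv1$ and, for $1\le k\le L$,
$$t_k(p)=\langle e_k^*,p\rangle/d_k,\qquad Z_k=\{p\in Z_0:t_{k-1}(p)-t_k(p)\le2\theta\}.$$
All these sets contain $p^*=\sum d_ke_k$.

Say that $p$ sees $\omega_k$ if $|t_k(\bar p)|>\theta$. If $k\ge2$ and $p$ sees neither $\omega_{k-1}$ nor $\omega_k$, then $\bar p\in Z_k$, so $P_{Z_k}p=\bar p$. Lemma 7 thus applies to $\Phi_k=\Phi_{Z_k}$ and $\Psi_k=0$. By (7) and Chebyshev's inequality, $\delta$ can be made arbitrarily small by increasing $M$.

The Lipschitz constant of $t_{k-1}-t_k$ is
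$$b_1=1/d_1,\qquad b_k=(d_{k-1}^{-q'}+d_k^{-q'})^{1/q'}\quad(k\ge2). \tag{8}$$
Therefore $t_{k-1}(\bar p)-t_k(\bar p)\le2\theta+b_k\operatorname{dist}(\bar p,Z_k)$. If $p$ does not see $\omega_L$, summation gives
$$\max_k\operatorname{dist}(\bar p,Z_k)\ge\frac{1-(2L+1)\theta}{b_1+\dots+b_L}. \tag{9}$$
Also $\operatorname{dist}(\bar p,Z_k)\le2\operatorname{dist}(p,Z_k)$, because $\|p-\bar p\|\le\operatorname{dist}(p,Z_k)$. For $q=2$ the factor $2$ can be omitted, since $p\mapsto\bar p$ is nonexpansive.

**Theorem 2.** *Let $E$ have $(Q_q)$. There is $c_q>0$ such that the following holds for $0<\varepsilon\le c_q$ and $m\ge1/\varepsilon$. Every randomized method using at most $c_qm\varepsilon^{-q/(q+1)}$ queries fails, with probability at least $1/2$, to find an $\varepsilon$-solution of some instance satisfying (H2)–(H4). The instance has $C=E$, $F=0$, $G_i=0$ and 1-inverse strongly monotone $B_i$.*

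*Proof.* Take
$$L=\big\lfloor(128(q-1)\varepsilon)^{-q/(q+1)}\big\rfloor,\qquad d_k=L^{-1/q},\qquad\theta=1/(4L+2).$$
For small $c_q$, we have $L\ge1$ and the hypotheses of Lemma 7(a) hold. Choose $M$ so that $(N+1)L\delta\le1/6$, and take $Q:E\to X$ from Definition 5. If index $i$ carries $\Phi_k$, put
$$B_ix=\frac1{2(q-1)}Q^*\Phi_k(2Qx).$$
By Lemma 3, these operators are 1-inverse strongly monotone. They vanish at a point $x^*\in U$ with $2Qx^*=p^*$.

Each query to $B_i$ is answered by one query to the chain. So, with probability at least $1/2$, the output $x$ is such that $p=2Qx$ does not see $\omega_L$. Since $b_k\le2L^{1/q}$, inequality (9) gives $\max_k\operatorname{dist}(p,Z_k)\ge L^{-1-1/q}/8$. By (3),
$$\max_i\operatorname{res}_{B_i}(x)\ge\frac{L^{-1-1/q}}{64(q-1)}\ge2\varepsilon .\qquad∎$$

**Corollary 1.** *Consider the least number of queries that finds an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying (H2)–(H4). For small $\varepsilon$, this number is*

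(a) *$\Theta(m\varepsilon^{-2/3})$ for every infinite-dimensional admissible pair, if $m\ge\varepsilon^{-8}$;*

(b) *$\Theta(m\varepsilon^{-q/(q+1)})$ in infinite-dimensional $L_p$, where $1<p<\infty$ and $q=\max(p,2)$, if $m\ge\varepsilon^{-4q}$.*

*Proof.* Stop the method of Theorem 1 at three times its expected-cost bound, and apply Theorem 2. ∎

In Hilbert space the two constructions match exactly. For $n\ge0$, define
$$\gamma_n=\max\left\{\Big(\frac1{d_1}+\sum_{k=2}^{n+1}\sqrt{d_{k-1}^{-2}+d_k^{-2}}\Big)^{-1}:\ d_k>0,\ \sum_{k=1}^{n+1}d_k^2=1\right\}. \tag{10}$$
The maximum exists because the expression tends to zero at the boundary.

**Theorem 3.** *Let $E$ be an infinite-dimensional Hilbert space. Consider families of $m$ operators $B_i$ that are 1-inverse strongly monotone and have a common zero in $U$. Let $\mathcal E(t)$ be the infimum of those $\varepsilon$ for which there are randomized methods using at most $tm$ queries whose outputs satisfy*
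$$\sup_{(B_i)}\mathbb P\big(\max_i\|B_ix\|>\varepsilon\big)\longrightarrow0\qquad(m\to\infty).$$
*Then $\mathcal E(t)=\gamma_n$ for every integer $n\ge0$ and $n<t<n+1$. For $n\ge1$,*
$$\frac1{(1+\sqrt2\,n)\sqrt{n+1}}\le\gamma_n\le\frac1{\sqrt2\,n^{3/2}}. \tag{11}$$

*Proof.* *Upper bound.* For $n=0$, return $0$. Let $n\ge1$, $f=\frac12\|\cdot\|^2$ and $0<\tau<1$. Test $0$ accepts everything. Test $i$ accepts if $\|B_ix\|\le\tau$, and otherwise returns $B_ix/\|B_ix\|$. It has depth $\tau$ and uses one query.

Apply Lemma 4(b) with $s=\lceil m^{2/3}\rceil$ and $\eta=m^{-1/3}$. With probability tending to one, Algorithm 1 finishes within $nm+O(m^{2/3})\le tm$ queries. Abort it if the budget runs out.

Put $d_k=\|x_{k+1}-x_k\|$ for $1\le k\le n$, and $d_{n+1}=(1-\sum_{k\le n}d_k^2)^{1/2}$. For the analysis, let $x_{n+2}\in U$ be a common zero. By (5), $\|x_{n+2}-x_{n+1}\|\le d_{n+1}$. If some $d_k=0$, return $x_k$, which all tests accept. Otherwise define $b_k$ by (8) with $q=2$, and return
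$$\bar x=\frac{\sum_{k=1}^{n+1}b_kx_k}{\sum_{k=1}^{n+1}b_k}.$$

For $2\le k\le n+1$, the point $x_k$ is the projection of $x_{k-1}$ onto a convex set containing $x_{k+1}$. Hence $\langle x_{k-1}-x_k,x_{k+1}-x_k\rangle\le0$, and so
$$\Big\|x_k-\frac{d_k^2x_{k-1}+d_{k-1}^2x_{k+1}}{d_{k-1}^2+d_k^2}\Big\|^2\le\frac{d_{k-1}^2d_k^2}{d_{k-1}^2+d_k^2}=b_k^{-2}.$$
Also $\|x_1-x_2\|=1/b_1$. If test $i$ rejects $x_k$, replace $x_k$ in $\bar x$ by this combination of its neighbours, or by $x_2$ when $k=1$. By Lemma 4(c), the result is a convex combination of accepted points. Its distance from $\bar x$ is at most $1/\sum b_k\le\gamma_n$. Lemma 2 and (3) give $\|B_i\bar x\|\le\gamma_n+8\sqrt\tau$, and $\tau$ is arbitrary.

*Lower bound.* Use the chain with $q=2$, $L=n+1$ and maximizing $d_k$. Embed $X$ isometrically in $E$, with orthogonal projection $Q$, and use the operators $\Phi_k\circ Q$. For $N=\lfloor tm\rfloor$, the number $P_0$ in Lemma 7(b) tends to $(1-t/L)^L>0$. For each large $m$, choose $M$ with $(N+1)L\delta\le P_0/2$. By (9), on some instance the error is at least $(1-(2L+1)\theta)\gamma_n$ with probability at least $P_0/2$. Since $\theta$ is arbitrary, $\mathcal E(t)\ge\gamma_n$.

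*Proof of (11).* Equal $d_k$ give the left inequality. For the right one, use $\sqrt{u^2+v^2}\ge(u+v)/\sqrt2$ to bound the sum in (10) below by $\sqrt2\sum_{k\le n}d_k^{-1}\ge\sqrt2\,n^{3/2}$. ∎

We finally add a fixed point constraint of the kind used in [6].

**Theorem 4.** *Let $(E,f)$ be admissible and infinite-dimensional, and let $\nu<1$. Add to (H2)–(H4) one $(\nu,0)$-Bregman demigeneralized mapping $T$ that has a fixed point in $\Gamma$ and for which $H=\nabla f-\nabla f\circ T$ is 1-Lipschitz. Require an $\varepsilon$-solution with $\|Hx\|\le\varepsilon$.*

(a) *For $0<\varepsilon\le1$, a deterministic method finds such a point with $O(m\varepsilon^{-2})$ queries.*

(b) *There is $c_0=c_0(\beta,\nu)>0$ such that the following holds for $0<\varepsilon\le c_0$, $m\ge\varepsilon^{-2}$ and every finite $N'$. Each randomized method using at most $c_0m\varepsilon^{-2}$ queries to the $B_i$ and at most $N'$ queries to $T$ fails with probability at least $1/2$ on some instance. In that instance $C=E$, $F=0$, $G_i=0$, the $B_i$ are 1-inverse strongly monotone, and $I-T$ is demiclosed at zero.*

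*Proof.* (a) Replace $\Gamma$ by its intersection with the fixed point set of $T$. Lemma 5 applies to each $B_i+G_i$, to $F+N_C$ by pseudomonotonicity, and to $H$ by (2). Take $\tau=\varepsilon$, and repeat Steps 1 and 2 with all $m+2$ tests in $W$. By the proof of Lemma 4(a), all tests accept after at most $81K\varepsilon^{-2}$ cuts.

(b) *The inclusions.* Put
$$c=\min\Big\{\frac1{15},\frac\beta{9(1-\nu)}\Big\},\qquad L=\Big\lfloor\frac12\Big(\frac c{32\varepsilon}\Big)^2\Big\rfloor,\qquad a=(2L)^{-1/2}.$$
For small $c_0$, we have $L\ge1$ and the hypotheses of Lemma 7(a) hold.

Let $X$ be Euclidean with $2L$ blocks of size $M$. They carry independent normalized random sign vectors $e_k,\hat e_k$, $1\le k\le L$. Put $\omega_k=(e_k,\hat e_k)$ and
$$t_k(p)=\langle e_k,p\rangle/a,\quad\hat t_k(p)=\langle\hat e_k,p\rangle/a,\quad\hat t_0\equiv1,\quad p^*=a\sum_k(e_k+\hat e_k).$$
Let $Z_0$ be the unit ball of $X$, and put
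$$Z_k=\{p\in Z_0:\hat t_{k-1}(p)-t_k(p)\le\tfrac14\}\qquad(1\le k\le L).$$
All these sets contain $p^*$. On the Euclidean space $\mathbb R\times X$, define $\Phi_k(\sigma,p)=(0,p-P_{Z_k}p)$ for $0\le k\le L$. Take $Q:E\to\mathbb R\times X$ from $(Q_2)$. If index $i$ carries $\Phi_k$, put $B_ix=\frac13Q^*\Phi_k(3Qx)$. This operator is 1-inverse strongly monotone.

*The mapping.* Put $\kappa=2^{-N'-6}$. Independently of everything else, choose $\sigma^*$ uniformly from $\{2j\kappa:1\le j\le2^{N'+5}\}$. Define
$$\alpha_k(p)=a\min\big\{(t_k(\bar p)-\tfrac18)_+,\ (1-\hat t_k(p))_+\big\}.$$
For $z=(\sigma,p)$, let $\Theta(z)=w_1+w_2+w_3$, where
$$w_1=\big(\max\{-\kappa,\min\{\sigma-\sigma^*,\kappa\}\},\,0\big),\qquad w_2=\Big(0,-\sum_k\alpha_k(p)\hat e_k\Big),$$
$$w_3=\big(0,\ (\kappa-|\sigma-\sigma^*|)_+\,\overline{p-p^*}\,\big).$$
These terms have Lipschitz constants at most $1$, $\sqrt2$ and $2$, so $\Theta$ is 5-Lipschitz.

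Put $z^*=(\sigma^*,p^*)$. Each term satisfies $\langle w_j,z-z^*\rangle\ge\|w_j\|^2$. For $w_1$ and $w_3$, this holds because they are multiples, by factors in $[0,1]$, of a component of $z-z^*$. For $w_2$, it follows from $\alpha_k\,a(1-\hat t_k)\ge\alpha_k^2$. Hence
$$\langle\Theta(z),z-z^*\rangle\ge\sum_j\|w_j\|^2\ge\tfrac13\|\Theta(z)\|^2. \tag{12}$$
At a zero of $\Theta$ all three terms vanish, which forces first $\sigma=\sigma^*$ and then $p=p^*$. Thus $z^*$ is the only zero.

Define
$$Hx=c\,Q^*\Theta(3Qx),\qquad Tx=(\nabla f)^{-1}(\nabla f(x)-Hx).$$
The operator $H$ is 1-Lipschitz. The fixed points of $T$ are the points $y$ with $3Qy=z^*$. They are zeros of every $B_i$, and one of them lies in $U$ because $\|z^*\|\le3/2$.

Strong convexity gives $D_f(x,Tx)\le\langle Hx,x-Tx\rangle\le\|Hx\|^2/\beta$. So, for every fixed point $y$, (12) yields
$$\langle Hx,x-y\rangle\ge\frac{\|Hx\|^2}{9c}\ge(1-\nu)D_f(x,Tx).$$
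This is (2). If $x_j\rightharpoonup x$ and $\|x_j-Tx_j\|\to0$, then $Hx_j\to0$ by uniform continuity of $\nabla f$. Also $Hx_j\to Hx$, because $Q$ has finite rank. Thus $Tx=x$, which proves demiclosedness.

*What the method can learn.* Say that $(\sigma,p)$ sees $\omega_k$ if $\max(|t_k(\bar p)|,|\hat t_k(\bar p)|)>1/8$. With $\operatorname{sgn}0=1$, put
$$\Psi_k(\sigma,p)=\Big(\kappa\operatorname{sgn}(\sigma-\sigma^*),\ -\sum_{j\le k}\alpha_j(p)\hat e_j\Big).$$
Then $\Theta=\Psi_L$ wherever $|\sigma-\sigma^*|\ge\kappa$. Run the method with $\Psi_L$ in place of $\Theta$. Lemma 7(a) applies for every fixed $\sigma^*$. For large $M$, with probability at least $7/12$, the image $(\sigma,p)=3Qx$ of the output does not see $\omega_L$.

For fixed seed, $\omega$ and $\pi$, this run depends on $\sigma^*$ only through at most $N'$ signs. Over all values of $\sigma^*$, the queries to $T$ and the output therefore involve at most $2^{N'+1}$ first coordinates. Each is at distance less than $\kappa$ from at most one possible $\sigma^*$. So, with probability at least $15/16$, all of them satisfy $|\sigma-\sigma^*|\ge\kappa$.

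Consequently, with probability at least $1/2$, this run is the true run, its output does not see $\omega_L$, and $\Theta=\Psi_L$ at the output.

*The error.* On that event, suppose that $\operatorname{dist}(p,Z_k)<a/8$ and $\alpha_k(p)<a/8$ for all $1\le k\le L$. Then $\|p-\bar p\|<a/8$ and $\operatorname{dist}(\bar p,Z_k)<a/8$. If $\hat t_{k-1}(\bar p)\ge3/4$, it follows that
$$t_k(\bar p)\ge\tfrac34-\tfrac14-\tfrac{\sqrt2}8>\tfrac14 .$$
The bound on $\alpha_k$ now forces $\hat t_k(p)>7/8$, and hence $\hat t_k(\bar p)>3/4$. Induction from $\hat t_0=1$ gives $t_L(\bar p)>1/4$. The output then sees $\omega_L$, a contradiction.

Thus either some $\operatorname{res}_{B_i}(x)\ge a/96$, or $\|Hx\|\ge ca/16$. Both numbers are at least $2\varepsilon$. ∎

## 4. Application

### 4.1. Application to minimizing the largest of many convex functions

Let $\phi_1,\dots,\phi_m:E\to\mathbb R$ be convex and 1-Lipschitz, and put $\phi=\max_i\phi_i$. A query now returns the value and a subgradient of one $\phi_i$ at one point.

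**Corollary 2.** *Assume (H1), and let $0<\varepsilon\le1$. A point $x\in U$ with $\phi(x)\le\min_U\phi+\varepsilon$ can be found with*
$$O\big(m\varepsilon^{-q/(q+1)}+\varepsilon^{-2q}\log(2/\varepsilon)\big)$$
*queries in expectation.*

*Proof.* Maintain a lower bound $l\le\min_U\phi$ and a point of $U$ with value at most $l+w$. Start from the point $0$, with $l=\phi(0)-1$ and $w=1$.

Put $\Gamma=\{z\in U:\phi(z)\le l+w/3\}$, which may be empty. Test $i$ accepts if $\phi_i(x)\le l+w/2$, and otherwise returns a subgradient. It has depth $w/6$. Test $0$ accepts everything. Run Algorithm 1 with $s=\lceil2R\ln R\rceil$ and the least $n$ for which $K^{1/q}n^{-1-1/q}\le w/6$.

If $S$ becomes empty, increase $l$ by $w/3$. Otherwise Lemma 4(d) and convexity give $\phi(\bar x)\le l+2w/3$. In either case $w$ can be replaced by $2w/3$. Repeat until $w\le\varepsilon$. The bounds of Lemma 4(b) grow geometrically, and their sum has the stated order. ∎

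**Remark 2.** In the Euclidean case, the first term matches the lower bound of [7] and has none of the logarithmic factors in [7, 8]. The term independent of $m$ is larger than in those papers. The exponent $q/(q+1)$ also occurs for ball optimization oracles in $\ell_q$ [15].

## 5. Illustration and Comparison

For $n=1$, formula (10) asks for the maximum of $u\sqrt{(1-u)/(1+u)}$ over $0<u<1$. It is attained when $u^2+u=1$, so
$$\gamma_1=\Big(\frac{\sqrt5-1}2\Big)^{5/2}.$$
Together with (11), this gives Table 1.

**Table 1.** The optimal error of Theorem 3.

| Queries per operator | $\mathcal E(t)$ |
|---|---|
| $0<t<1$ | $1$ |
| $1<t<2$ | $0.30028\ldots$ |
| $10<t<11$ | between $0.0199$ and $0.0224$ |
| $100<t<101$ | between $0.000698$ and $0.000708$ |

For comparison, consider $n$ iterations of the algorithm of [6], in its own notation, with prescribed weights $\sigma_{i,k}$. Some index $j$ satisfies $\sum_{k\le n}\sigma_{j,k}\le n/m$. Take
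$$E=C=\mathbb R,\quad f(x)=x^2/2,\quad F=A=G=0,\quad T=I,\quad\tau_k=1,\quad u=x_0=x_1=0 .$$
Let $B_jx=x-1$, and let $B_i=0$ for $i\ne j$. The iteration then satisfies
$$|x_{k+1}|\le3\max(|x_k|,|x_{k-1}|)+\sigma_{j,k}.$$
Hence $|B_jx_{n+1}|\ge1-3^nn/m$. For fixed $n$, this error tends to $1$ as $m\to\infty$. Algorithm 1 comes arbitrarily close to $\gamma_n$ with $(n+o(1))m$ queries.

## 6. Conclusion

For large normalized systems in the infinite-dimensional spaces of [6], the ingredients of the common solution problem have different costs. Monotone inclusions require $\Theta(\varepsilon^{-2/3})$ queries per operator, with or without a pseudomonotone variational inequality. One demigeneralized mapping raises this to $\Theta(\varepsilon^{-2})$. No choice of inertia, step sizes, shrinking sets or randomization improves that order.

Our upper bounds use known Lipschitz constants and a known bound on a solution, and they do not count the work of projecting. We do not claim that the additive term in Theorem 1, or the resulting threshold on $m$, is optimal.
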